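# QUASISYMMETRIC CONVEXIFICATION OF SMOOTH INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng extended Li's error bound theorem to nonconvex smooth systems by means of a local minimality condition on positively dependent subsystems. We ask whether this condition means that the constraint sets are convex in other coordinates. We treat finitely many active constraints in $\mathbb R^n$ with nonzero gradients. The condition is shown to be necessary for convexification by a quasisymmetric homeomorphism, and for $C^2$ constraints its quadratic growth form is sufficient. Under the quadratic growth form, the homeomorphism can always be chosen bi-Lipschitz if and only if $n\le2$. For analytic constraints in the plane, the original condition is equivalent to convexification by a $C^{1,1}$ diffeomorphism.

**Key words.** inequality system, convex-composite system, error bound, hidden convexity, quasisymmetric map

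**AMS subject classifications.** 90C31, 90C26, 49J52, 30C65

## 1. Introduction.

Many results on calmness and error bounds pass from convex systems to their compositions with smooth maps. It is therefore natural to ask which nonconvex systems are convex in disguise. Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be $C^1$ functions and consider the system

$$f_i(x)\le0,\qquad i\in I:=\{1,\dots,m\},\tag{1.1}$$

with constraint sets $A_i:=\{f_i\le0\}$ and solution set $S:=\bigcap_iA_i$. We work near the origin and **assume throughout that $f_i(0)=0$ and $v_i:=\nabla f_i(0)\ne0$ for all $i$**. The system has a local error bound at $0$ if, for some $\tau>0$, one has $d(x,S)\le\tau\max_i[f_i(x)]_+$ near $0$.

For convex $f_i$, Li [8] proved that a local error bound is equivalent to Abadie's constraint qualification at all nearby solutions; see [6] for a conic extension. Zheng and Ng [12, Theorem 5.6] extended this to convex-composite systems $f_i=\phi_i\circ g$, where the $\phi_i$ are smooth and convex and $g$ is a $C^1$ submersion. Their key lemma [12, Lemma 5.5] uses only the following consequence of that structure: for every $J\subset I$,

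$$0\in\operatorname{co}\{v_i:i\in J\}\ \Longrightarrow\ 0\text{ is a local minimizer of }\max_{i\in J}f_i.\tag{ZN}$$

We study the converse. Does (ZN) imply that one change of variables makes all the sets $A_i$ convex, and how regular can that change be?

Some nondegeneracy is needed. The system $x_3\le0$, $x_1^2x_2^2-x_3\le0$ satisfies (ZN), but its solution set is a cross, which is not locally homeomorphic to a convex set. We therefore also use the quadratic growth form of (ZN): there exists $c>0$ such that, for every $J\subset I$,

$$0\in\operatorname{co}\{v_i:i\in J\}\ \Longrightarrow\ \max_{i\in J}f_i(x)\ge c|x|^2\ \text{ for all }x\text{ near }0.\tag{ZN$_2$}$$

Functions that become convex under a diffeomorphism motivated the theory of invexity (Craven [1, 2]), and are now studied under the name of hidden convexity [3]. Reißig [10] characterized the convexity of the image of one sublevel set under a given $C^{1,1}$ diffeomorphism. We know of no earlier converse to the observation of Zheng and Ng, and no earlier result on the regularity needed to convexify several constraint sets together.

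The class of maps that fits (ZN) turns out to be the quasisymmetric one. In section 3, we prove that quasisymmetric convexification implies (ZN) and, for $C^2$ systems, follows from (ZN$_2$). In section 4, we obtain $C^{1,1}$ diffeomorphisms in the plane, for $C^2$ systems with (ZN$_2$) and for analytic systems with (ZN). In section 5, we show that higher dimensions are different. For $n\ge3$ and any $k$, there is a quadratic system with (ZN$_2$) whose quasisymmetric convexifying maps all vanish to order $k$ at the origin. For $n\ge4$, quadratic growth away from a line of solutions does not guarantee any quasisymmetric convexification. Section 6 returns to error bounds. For $n\ge3$, we do not characterize the convexifiable systems that satisfy (ZN) but not (ZN$_2$).

## 2. Preliminaries.

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, and $e_1,\dots,e_n$ for the standard basis. For $C^2$ systems, we put $q_i(x):=\frac12f_i''(0)(x,x)$. Homogeneity always means positive homogeneity.

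A *chart* is a homeomorphism $h$ from an open ball $B$ centered at $0$ onto an open subset of $\mathbb R^n$, with $h(0)=0$.

**DEFINITION 2.1.** *A chart $h$ convexifies* (1.1) *if all the sets*
$$C_i:=\{x\in B: f_i(h(x))\le0\},\qquad i\in I,$$
*are convex.*

A convex-composite system in the above sense is convexified by a $C^1$ diffeomorphism: complete $g$ to a local coordinate system and take the inverse.

An embedding $h$ is *quasisymmetric* if there is a homeomorphism $\eta$ of $[0,\infty)$ such that

$$|x-y|\le t|x-z|\ \Longrightarrow\ |h(x)-h(y)|\le\eta(t)\,|h(x)-h(z)|.\tag{2.1}$$

We use the following standard facts (see [11] and [4, Chapter 10]).

- Bi-Lipschitz maps are quasisymmetric, and so are inverses and compositions of quasisymmetric maps. We always choose $\eta$ to serve for both $h$ and $h^{-1}$.
- If $h$ is a quasisymmetric chart, then along some sequence $r\downarrow0$ the maps $x\mapsto h(rx)/|h(re_1)|$ converge locally uniformly to a quasisymmetric embedding $h_\infty:\mathbb R^n\to\mathbb R^n$. Being open and proper, $h_\infty$ is a homeomorphism onto $\mathbb R^n$.

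For $k\ge1$, the radial map $P_k(x):=|x|^{k-1}x$ is quasisymmetric. Indeed, $|P_k(x)-P_k(y)|$ is comparable to $(|x|+|x-y|)^{k-1}|x-y|$, so (2.1) holds with $\eta(t)=C\max\{t,t^k\}$.

Call a function $r$ *negligible* if it is $C^2$ on a punctured neighborhood of $0$ and $D^jr(x)=o(|x|^{2-j})$ for $j=0,1,2$.

**LEMMA 2.2.** *Let $W:\mathbb R^n\to\mathbb R^n$ be homogeneous of degree two and $C^\infty$ off $0$. Then $\Phi:=\mathrm{id}+W$ is a $C^{1,1}$ diffeomorphism near $0$. If $F$ is $C^2$ and $F(0)=0$, then*
$$F(\Phi(x))=\nabla F(0)\cdot x+\tfrac12F''(0)(x,x)+\nabla F(0)\cdot W(x)+r(x)$$
*with $r$ negligible.*

*Proof.* The first assertion holds because $W''$ is bounded and $W'(0)=0$. By the chain rule,
$$(F\circ\Phi)''(x)=F''(0)+\nabla F(0)\cdot W''(x)+o(1),$$
so $D^2r=o(1)$. Since $r$ is $C^1$ with $r(0)=0$ and $Dr(0)=0$, integration along rays gives the other two estimates. ∎

## 3. Quasisymmetric convexification.

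### 3.1. A necessary condition.

**THEOREM 3.1.** *If a quasisymmetric chart convexifies* (1.1), *then* (ZN) *holds.*

*Proof.* Suppose that (ZN) fails for $J$. Then $\bigcap_{i\in J}C_i$ contains a ball $B(x_0,\varepsilon)$ with $x_0\neq0$. This intersection is convex and contains $0$, so it contains $B(tx_0,t\varepsilon)$ for $0<t\le1$.

Put $y_t:=h(tx_0)$, and choose $c>0$ with $\eta(c)|x_0|<\varepsilon$. For small $t$, every $y$ with $|y-y_t|\le c|y_t|$ lies in $h(B)$ and satisfies $|h^{-1}(y)-tx_0|<t\varepsilon$. Hence $f_i(y)\le0$ for $i\in J$. Taking $y=y_t+c|y_t|v_i/|v_i|$ gives
$$v_i\cdot y_t+c|v_i||y_t|\le o(|y_t|)\qquad(i\in J,\ t\downarrow0).$$
This is impossible, because a convex combination of these $v_i$ vanishes. ∎

*Remark* 3.1. Quasisymmetry cannot be omitted. The planar system $x_2-x_1^3\le0$, $-x_2\le0$ violates (ZN), although its two functions are the coordinates of a homeomorphism of $\mathbb R^2$.

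### 3.2. A sufficient condition.

**LEMMA 3.2.** *For a $C^2$ system, the following are equivalent.*

(i) (ZN$_2$) *holds.*

(ii) *For each unit vector $x$, there is $w$ such that $q_i(x)+v_i\cdot w>0$ for all $i\in I_x:=\{i:v_i\cdot x=0\}$.*

(iii) *There exist $\gamma\ge0$ and a map $W$ as in Lemma* 2.2 *such that*
$$p_i(x):=q_i(x)+v_i\cdot W(x)+\gamma(v_i\cdot x)^2>0\qquad\forall x\ne0,\ \forall i\in I.$$

*Proof.* (i)⇒(ii). Suppose that (ii) fails at $x$. By the theorem of the alternative, the polytope
$$\Big\{\lambda\in\mathbb R_+^{I_x}:\ \sum\lambda_i=1,\ \sum\lambda_iv_i=0\Big\}$$
has a point, and hence a vertex $\lambda$, with $\sum\lambda_iq_i(x)\le0$. Let $J$ be the support of $\lambda$. The vectors $(v_i,1)$, $i\in J$, are linearly independent, so there are $w$ and $\mu$ with $q_i(x)+v_i\cdot w=\mu$ for all $i\in J$. Then $\mu=\sum\lambda_iq_i(x)\le0$, and $f_i(tx+t^2w)=\mu t^2+o(t^2)$ for $i\in J$. This contradicts (i).

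(ii)⇒(iii). A vector $w$ that works at $x$ also works at nearby unit vectors $x'$, because $I_{x'}\subset I_x$. A partition of unity gives a smooth map $W$ on the unit sphere with $q_i+v_i\cdot W>0$ wherever $v_i\cdot x=0$. By compactness, all $p_i$ are positive on the sphere when $\gamma$ is large. Extend $W$ by homogeneity.

(iii)⇒(i). Put $F_i:=f_i+\gamma f_i^2$. By Lemma 2.2,

$$F_i(\Phi(x))=v_i\cdot x+p_i(x)+r_i(x)\tag{3.1}$$

with $r_i$ negligible. If $0\in\operatorname{co}\{v_i:i\in J\}$, a convex combination of these identities shows that $\max_{i\in J}F_i(\Phi(x))\ge c|x|^2$ near $0$, for some $c>0$. This gives (i). ∎

The passage from $f_i$ to $f_i+\gamma f_i^2$ is the familiar augmented Lagrangian device [5]. The next proof also uses the known principle that a positive function becomes convex when multiplied by a high power of a suitable convex function; compare Kurdyka and Spodzieja [7]. What makes this principle applicable is that $P_k$ preserves every half-space bounded by a hyperplane through $0$.

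**THEOREM 3.3.** *Let* (1.1) *be a $C^2$ system satisfying* (ZN$_2$). *Then, for every sufficiently large integer $k$, there exist a quasisymmetric chart $h$ with $|h(x)|/|x|^k\to1$ as $x\to0$, convex $C^2$ functions $\phi_i$ with $\nabla\phi_i(0)=v_i$, and positive continuous functions $\rho_i$ such that*
$$f_i(h(x))=|x|^{k-1}\rho_i(x)\phi_i(x)\qquad\forall x\in B,\ \forall i\in I.$$
*In particular, $h$ convexifies* (1.1).

*Proof.* Take $W$, $\gamma$ and $p_i$ from Lemma 3.2, and let $h:=\Phi\circ P_k$ on a small ball. This chart is quasisymmetric. Put $l:=k-1$, $\phi_i(0):=0$ and $\phi_i(x):=|x|^{-l}F_i(h(x))$ for $x\ne0$. By (3.1),
$$\phi_i(x)=v_i\cdot x+\psi_i(x)+|x|^{-l}r_i(P_k(x)),\qquad \psi_i(x):=|x|^lp_i(x).$$

Choose $\mu,C>0$ such that $p_i\ge\mu$, $|\nabla p_i|\le C$ and $\|p_i''\|\le C$ on the unit sphere. For unit vectors $x,u$, with $s:=x\cdot u$ and $l\ge4$, we have
$$\begin{aligned}\psi_i''(x)(u,u)&=\big(l+l(l-2)s^2\big)p_i(x)+2ls\,\nabla p_i(x)\cdot u+p_i''(x)(u,u)\\&\ge\mu l+\mu l(l-2)s^2-2lC|s|-C\\&\ge\mu l-2C^2/\mu-C.\end{aligned}$$
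Fix $l$ so large that the last expression is at least $1$. By homogeneity, $\psi_i''(x)(u,u)\ge|x|^l|u|^2$ for all $x\neq0$ and all $u$.

Since $r_i$ is negligible, the $j$th derivative of $|x|^{-l}r_i(P_k(x))$ is $o(|x|^{l+2-j})$ for $j=0,1,2$. Thus, on a small ball, $\phi_i$ is $C^2$ and convex, and $\nabla\phi_i(0)=v_i$. The required identity holds with $\rho_i:=1/(1+\gamma f_i\circ h)$. ∎

The two theorems characterize the systems whose convexifiability is stable.

**COROLLARY 3.4.** *A $C^2$ system satisfies* (ZN$_2$) *if and only if every $C^2$ system with the same values and gradients at $0$, and with sufficiently close Hessians at $0$, is convexified by a quasisymmetric chart.*

*Proof.* Condition (ZN$_2$) survives such perturbations, so Theorem 3.3 gives one implication. For the other, apply Theorem 3.1 to the functions $f_i-\varepsilon|x|^2$ with small $\varepsilon>0$. ∎

## 4. Convexification by diffeomorphisms.

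In the plane, the singular map $P_k$ can be avoided.

**THEOREM 4.1.** *Let $n=2$. Suppose that either*

(a) *the system is $C^2$ and satisfies* (ZN$_2$), *or*

(b) *the system is real analytic and satisfies* (ZN).

*Then there exist a chart $h$ that is a $C^{1,1}$ diffeomorphism, convex $C^1$ functions $\phi_i$, and positive continuous functions $\rho_i$ with $f_i\circ h=\rho_i\phi_i$ for all $i$.*

*Proof.* Group the indices according to the line $v_i^\perp$. Fix one such line $L$, and take orthonormal coordinates $(t,y)$ in which $L=\{y=0\}$. For $i$ in its group, the implicit function theorem gives
$$f_i(t,y)=\epsilon_i\,a_i(t,y)\,(y-g_i(t))$$
near $0$. Here $\epsilon_i=\pm1$, the function $a_i$ is positive and continuous with $a_i(0)=|v_i|$, and $g_i(0)=g_i'(0)=0$. The function $g_i$ is $C^2$ in case (a) and analytic in case (b).

Suppose that $\epsilon_i=1$ and $\epsilon_j=-1$. Then (ZN) for $\{i,j\}$ gives $g_i\le g_j$ near $0$, and (ZN$_2$) gives $g_i''(0)<g_j''(0)$.

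We choose a $C^{1,1}$ function $w_L$, with $w_L(0)=w_L'(0)=0$, such that every $\epsilon_i(w_L-g_i)$ is convex near $0$. In case (a), take $w_L(t)=\kappa t^2$ with $\epsilon_i(2\kappa-g_i''(0))>0$ for all $i$ in the group. In case (b), take $w_L=\max\{g_i:\epsilon_i=1\}$, or $w_L=\min_ig_i$ if all signs are negative. On each side of $0$, the function $\epsilon_i(w_L-g_i)$ is then nonnegative and agrees with an analytic function vanishing to order at least two. It is therefore convex on each side near $0$. Being $C^1$, it is convex across $0$.

Let $\chi_L$ be homogeneous of degree zero and smooth off $0$, equal to $1$ on a conic neighborhood of $L$, and equal to $0$ on conic neighborhoods of the other lines. In the coordinates attached to $L$, define $W_L(t,y):=\chi_L(t,y)\,(0,w_L(t))$. This map is $C^{1,1}$ and $W_L'(0)=0$. Hence $h:=\mathrm{id}+\sum_LW_L$ is a $C^{1,1}$ diffeomorphism near $0$.

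For $i$ in the group of $L$, put $\phi_i(t,y):=\epsilon_i(y+w_L(t)-g_i(t))$, a convex function. On a conic neighborhood of $L$, we have $f_i\circ h=(a_i\circ h)\phi_i$. Outside it, $|v_i\cdot x|\ge c|x|$, and both $f_i\circ h$ and $|v_i|\phi_i$ equal $v_i\cdot x+O(|x|^2)$. Thus $(f_i\circ h)/\phi_i$ extends to a positive continuous function near $0$. ∎

Together with Theorem 3.1, this gives a complete answer for planar analytic systems.

**COROLLARY 4.2.** *For a real analytic system in $\mathbb R^2$, condition* (ZN), *convexification by a quasisymmetric chart, and convexification by a $C^{1,1}$ diffeomorphism are equivalent.*

The class $C^{1,1}$ cannot be replaced by $C^2$.

*Example* 4.3. Let $v_1,\dots,v_5\in\mathbb R^2$ be the unit vectors at the angles $2\pi i/5$, and let $f_i(x):=v_i\cdot x-|x|^2$. If the convex hull of some of the $v_i$ contains $0$, it contains $0$ in its interior. So (ZN$_2$) holds.

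Suppose that a $C^2$ diffeomorphism $h$ convexifies the system. After a linear change of variables, $h'(0)$ is the identity. Let $u_i$ be $v_i$ rotated through a right angle. Convexity of $C_i$ gives
$$0\le(f_i\circ h)''(0)(u_i,u_i)=-2+v_i\cdot h''(0)(u_i,u_i).$$
The last term is a fixed cubic form evaluated at $v_i$. On the unit circle, such a form has only the frequencies $1$ and $3$, so its five values add up to zero. Summing over $i$ gives $0\le-10$, a contradiction.

In higher dimensions, diffeomorphisms still suffice when the gradients are in general position.

**PROPOSITION 4.4.** *Let the system be $C^2$, and suppose that the family $(v_i)_{i\in I_x}$ is linearly independent for each $x\ne0$. Then a $C^{1,1}$ diffeomorphism convexifies* (1.1).

*Proof.* Near each unit vector $x$, solve the equations $v_i\cdot W=1-q_i$, $i\in I_x$, smoothly on the sphere, using a neighborhood that misses $v_i^\perp$ for $i\notin I_x$. Glue these solutions by a partition of unity and extend by homogeneity of degree two. By Lemma 2.2,
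$$f_i(\Phi(x))=v_i\cdot x+|x|^2+r_i(x)$$
on a conic neighborhood $V_i$ of $v_i^\perp$, with $r_i$ negligible.

Let $\chi_i$ be a cutoff that is homogeneous of degree zero, smooth off $0$, supported in $V_i$, and equal to $1$ on a smaller conic neighborhood. Then $v_i\cdot x+|x|^2+\chi_ir_i$ is convex near $0$ and has the same sign as $f_i\circ\Phi$ there. ∎

## 5. Obstructions in dimension at least three.

The following theorem shows that the exponent in Theorem 3.3 cannot be bounded in terms of $n$. It also shows that Theorem 3.3 does not extend to quadratic growth away from a line.

**THEOREM 5.1.** (i) *Let $n\ge3$ and $k\in\mathbb N$. There is a system of quadratic polynomials on $\mathbb R^n$ that satisfies* (ZN$_2$), *has a local error bound at $0$, and is such that every quasisymmetric convexifying chart satisfies $|h(x)|=O(|x|^k)$. For $k\ge2$, no bi-Lipschitz chart convexifies this system.*

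(ii) *Let $n\ge4$. There is a system of quadratic polynomials on $\mathbb R^n$ whose solution set near $0$ is a line $E$, and which has a local error bound at $0$ and satisfies* (ZN$_2$) *with $d(x,E)$ in place of $|x|$. This system has a convexifying chart, but no quasisymmetric one.*

The idea is to place two nearly opposite constraints around a plane. In a convex model, their boundaries are at convex distances $\alpha_+$ and $\alpha_-$ from a hyperplane. Auxiliary constraints force $\alpha_+$ and $\alpha_-$ to dominate each other alternately along many lines. Encoding numerical relations by incidences in this way goes back to von Staudt; compare Mnëv [9]. Our first lemma shows that such alternation forces very fast decay.

**LEMMA 5.2.** *Fix $6K$ distinct lines through $0$ in a Euclidean plane, and number their $12K$ rays cyclically. Let $\beta_0,\beta_1$ be convex functions from an open disc centered at $0$ into $[0,1]$. Suppose that $\beta_0\ge\sqrt2\,\beta_1$ on the even rays and $\beta_1\ge\sqrt2\,\beta_0$ on the odd rays. Then*
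$$\beta(z):=\max\{\beta_0(z),\beta_1(z)\}\le C|z|^{K/2},$$
*where $C$ depends only on the lines and the disc.*

*Proof.* Choose nonzero vectors $d_0,d_1,d_2$ on the rays $0,2K,4K$ with $d_1=d_0+d_2$, and put $d_{s+3}:=-d_s$. Then $d_s=d_{s-1}+d_{s+1}$ for all $s$ modulo $6$. We may assume that the hexagon $H:=\operatorname{co}\{d_s\}$ lies in the disc. For $0<r\le1$, let $M(r):=\max_{rH}\beta$, and let $x_i$ be the point where ray $i$ meets the boundary of $rH$.

If $i$ is not a multiple of $2K$, then $x_i$ lies between $x_{i-1}$ and $x_{i+1}$ on a side of $rH$. Convexity of the function that dominates on ray $i$ gives
$$\beta(x_i)\le2^{-1/2}\max\{\beta(x_{i-1}),\beta(x_{i+1})\}.$$
Iterating, we get $\beta(x_i)\le2^{-K/2}M(r)$ whenever $i$ is an odd multiple of $K$. This gives six points, one on each side of $rH$.

Their convex hull contains $\frac r2H$. Indeed, suppose that a linear functional has maximum $1$ on $H$, attained at $d_s$. It is at least $1/2$ at one of $d_{s\pm1}$, and hence on a whole side of $H$.

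Since $\beta$ is convex, it follows that $M(r/2)\le2^{-K/2}M(r)$. Therefore $M(r)\le(2r)^{K/2}$, which proves the lemma. ∎

**The construction.** Let $3\le d\le n$, let $X:=\operatorname{span}\{e_1,\dots,e_d\}$ and $E:=X^\perp$, and let $\pi$ be the orthogonal projection onto $X$. Put
$$K:=2nk+2,\qquad N:=6K,\qquad \Pi:=\operatorname{span}\{e_1,e_2\}.$$
Take distinct lines $L_j=\mathbb R\ell_j$, $j=1,\dots,N$, in $\Pi$, numbered cyclically, with $|\ell_j|=1$. Let $\nu_j\in\Pi$ be a unit vector orthogonal to $\ell_j$, and let $\sigma_j:=(-1)^j$. For $s$ modulo $6$, define
$$u_{j,s}:=\sigma_j\cos(s\cdot60^\circ)\,e_3+\sin(s\cdot60^\circ)\,\nu_j,\qquad w_j:=5\sigma_je_3.$$
Then $u_{j,s+3}=-u_{j,s}$ and $u_{j,s}=u_{j,s-1}+u_{j,s+1}$. On $X$, consider the functions

$$\begin{aligned}f_\pm(x)&:=\pm x_3+6|x|^2,\\ f_{l,\pm}(x)&:=\pm x_l+|x|^2&&(4\le l\le d),\\ f_{j,s,b}(x)&:=u_{j,s}\cdot x+(b-u_{j,s}\cdot w_j)|x|^2+\mu\,d(x,L_j)^2&&(1\le j\le N),\end{aligned}\tag{5.1}$$

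where $(s,b)$ runs through the seven pairs $(0,1)$, $(\pm1,1)$, $(\pm1,5)$, $(\pm2,3)$.

To fix $\mu$, choose a continuous function $\omega$ on the unit sphere of $X$ with $|\omega|\le5$ and $\omega(\pm\ell_j)=5\sigma_j$. For the first two types of constraint, $q_i(x)+\omega(x)\,v_i\cdot e_3\ge1$ on the sphere. For $f_{j,s,b}$, this expression equals $b>0$ at $\pm\ell_j$, so it is positive on the whole sphere when $\mu$ is large. We fix such a $\mu$. By Lemma 3.2, the system (5.1) satisfies (ZN$_2$) on $X$.

The gradients at $0$ form a symmetric set of unit vectors spanning $X$. Hence $\max_if_i(x)\ge c|x|$ for small $x\in X$. We extend all the functions to $\mathbb R^n$ by composing with $\pi$.

It is convenient to write $f_{j,0,11}:=f_{\sigma_j}$ and $f_{j,3,1}:=f_{-\sigma_j}$. Then, for all nine pairs $(s,b)$ and each fixed $\xi\in X$,

$$f_{j,s,b}\big(t\ell_j+t^2(w_j+\xi)\big)=t^2(u_{j,s}\cdot\xi+b)+O(|t|^3).\tag{5.2}$$

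**PROPOSITION 5.3.** *Let $h$ be a quasisymmetric chart that convexifies* (5.1) *on $\mathbb R^n$. Then there exist a subspace $\tilde E$ with $\dim\tilde E=\dim E$ and a constant $C$ such that*
$$|h(x)-h(x_0)|\le C|x-x_0|^k$$
*for all $x_0\in\tilde E$ and $x\in\mathbb R^n$ near $0$.*

*Proof. Step* 1: *the tangent cones.* Let $h_\infty$ be as in section 2, and let $T_i$ be the closed cone generated by $C_i$.

If $x$ is a positive multiple of a point of $C_i$, then $rx\in C_i$ for small $r>0$, and so $v_i\cdot h_\infty(x)\le0$. This inequality extends to $T_i$ by continuity. If $x\notin T_i$, then $f_i(h(rx))>0$ for small $r>0$, and so $v_i\cdot h_\infty(x)\ge0$. The last inequality is strict, because $h_\infty$ is open. Thus
$$T_i=h_\infty^{-1}\big(\{y:v_i\cdot y\le0\}\big).$$

For each $i$, there is $i'$ with $v_{i'}=-v_i$. The convex cones $T_i$ and $T_{i'}$ cover $\mathbb R^n$ and have disjoint nonempty interiors, so they are opposite half-spaces. Write $T_i=\{x:\tilde v_i\cdot x\le0\}$ with $|\tilde v_i|=1$.

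A convex set whose tangent cone is a half-space is locally bounded by a graph. Thus, near $0$,

$$C_i=\{x:\ \tilde v_i\cdot x+\alpha_i(x)\le0\},\tag{5.3}$$

where $\alpha_i$ is a nonnegative convex function of the projection of $x$ onto $\tilde v_i^\perp$, and $\alpha_i(x)=o(|x|)$. In particular, the Lipschitz constant of $\alpha_i$ on $B(0,r)$ tends to $0$ with $r$.

The subspaces $E$, $L_j+E$ and $\Pi+E$ are intersections of hyperplanes $v_i^\perp$. Their preimages $\tilde E$, $\tilde L_j$ and $\tilde\Pi$ under $h_\infty$ are therefore subspaces, and they have the same dimensions as their images. Also $\tilde E=\bigcap_iT_i$.

Let $Z$ be the orthogonal complement of $\tilde E$ in $\tilde\Pi$. It is a plane, and the sets $\tilde L_j\cap Z$ are $N$ distinct lines. The map $h_\infty$ carries the components of $\tilde\Pi\setminus\bigcup_j\tilde L_j$ onto those of $(\Pi+E)\setminus\bigcup_j(L_j+E)$. Hence adjacent lines in $Z$ have indices of opposite parity.

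*Step* 2: *the gap between $C_+$ and $C_-$.* For $z\in\tilde\Pi$ near $0$, put
$$p(z):=\alpha_+(z)+\alpha_-(z),\qquad R(z):=|\pi h(z)|.$$
The points $z_\pm:=z-\alpha_\pm(z)\tilde v_\pm$ belong to $C_\pm$ and lie within $p(z)$ of $z$. We have $f_+(h(z))+f_-(h(z))=12R(z)^2$, and $f_\pm$ are $2$-Lipschitz near $0$. So $|h(z_\pm)-h(z)|\ge3R(z)^2$ for at least one sign. Quasisymmetry of $h^{-1}$ now gives, for $x\in B$ and $\theta>0$,

$$|h(x)-h(z)|\le3\theta R(z)^2\ \Longrightarrow\ |x-z|\le\eta(\theta)\,p(z).\tag{5.4}$$

*Step* 3: *alternation.* We claim that

$$\alpha_{\sigma_j}(z)\ge\sqrt2\,\alpha_{-\sigma_j}(z)\qquad\text{for all }z\in\tilde L_j\text{ near }0.\tag{5.5}$$

Fix $j$. The intersection of the half-spaces with outer normals $u_{j,1}$ and $u_{j,-1}$ lies in the half-space with outer normal $u_{j,0}$. The same is true of their preimages under $h_\infty$, which are three distinct half-spaces. By the Farkas lemma, these preimages have nonzero outer normals satisfying $\tilde u_0=\tilde u_1+\tilde u_{-1}$, with $|\tilde u_0|=1$. Putting $\tilde u_{s+3}:=-\tilde u_s$, we obtain
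$$\tilde u_s=\tilde u_{s-1}+\tilde u_{s+1}\qquad\text{for all }s.$$

After multiplying by a positive constant, we write the inequality (5.3) for $f_{j,s,b}$ as $\tilde u_s\cdot x+\alpha_{s,b}(x)\le0$. Note that $\alpha_{0,11}=\alpha_{\sigma_j}$ and $\alpha_{3,1}=\alpha_{-\sigma_j}$.

Let $z\in\tilde L_j$ be small, and put $y:=h(z)$. If $\pi y=0$, then $z\in C_+\cap C_-$. In this case $\alpha_\pm(z)=0$ and (5.5) holds.

Suppose that $\pi y\ne0$. Whenever $v_i\perp L_j$, the point $z$ is on the boundary of $T_i\supset C_i$. It is then not interior to $C_i$, so $f_i(y)\ge0$. These gradients form a symmetric set spanning $X\cap L_j^\perp$. It follows that
$$\pi y=t\ell_j+O(t^2),\qquad t:=y\cdot\ell_j\ne0.$$

Consider the five triples of pairs $\big((s,b);\,(s',b'),(s'',b'')\big)$ given by
$$\big((0,11);(1,5),(-1,5)\big),\qquad\big((\pm1,5);(\pm2,3),(0,1)\big),\qquad\big((\pm2,3);(3,1),(\pm1,1)\big).$$
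In each triple, $\{s',s''\}=\{s-1,s+1\}$ modulo $6$ and $b=b'+b''+1$. For each triple, fix $\xi\in X$ with
$$u_{j,s'}\cdot\xi+b'=u_{j,s''}\cdot\xi+b''=-\tfrac14.$$
Then $u_{j,s}\cdot\xi+b=\frac12$. Put
$$x:=h^{-1}\big(y-\pi y+t\ell_j+t^2(w_j+\xi)\big).$$

By (5.2), for small $z$ the point $h(x)$ violates the constraint $(s,b)$ and satisfies the other two. Since $\tilde u_s=\tilde u_{s'}+\tilde u_{s''}$, this gives
$$\alpha_{s,b}(x)>\alpha_{s',b'}(x)+\alpha_{s'',b''}(x).$$
Moreover, $|h(x)-y|=O(R(z)^2)$, so $|x-z|=O(p(z))$ by (5.4). As the Lipschitz constants of the functions $\alpha_i$ tend to zero,
$$\alpha_{s,b}(z)\ge\alpha_{s',b'}(z)+\alpha_{s'',b''}(z)-o(p(z))\qquad(z\to0).$$

We chain these five inequalities at $z$ and discard the nonnegative terms $\alpha_{0,1}$ and $\alpha_{\pm1,1}$:
$$\alpha_{0,11}\ \ge\ \alpha_{1,5}+\alpha_{-1,5}-o(p)\ \ge\ \alpha_{2,3}+\alpha_{-2,3}-o(p)\ \ge\ 2\alpha_{3,1}-o(p).$$
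Since $p=\alpha_{0,11}+\alpha_{3,1}$, the claim (5.5) follows.

*Step* 4: *counting.* In this step, all constants are independent of the small vector $x_0\in\tilde E$ and of the small number $r>0$. By (5.5), Lemma 5.2 applies to the functions $z\mapsto\alpha_\pm(x_0+z)$ on a fixed disc in $Z$. Hence
$$p(x_0+z)\le C|z|^{K/2}.$$

Fix a unit vector $z_0\in Z$. Let $\Sigma$ be the segment from $x_0+rz_0$ to $x_0+2rz_0$, and put
$$D:=|h(x_0+rz_0)-h(x_0)|,\qquad\delta:=C(2r)^{K/2}.$$
For $x\in\Sigma$, we have $p(x)\le\delta$ and
$$D/\eta(1)\le|h(x)-h(x_0)|\le\eta(2)D.$$

The point of $E$ nearest to $h(x)$ solves the system. Its preimage $x'$ therefore lies in $\bigcap_iC_i\subset\tilde E$. Since $Z\perp\tilde E$, we get $|x-x_0|\le|x-x'|$. Thus $|h(x)-h(x_0)|\le\eta(1)R(x)$, and so $R(x)\ge D/\eta(1)^2$.

The segment $\Sigma$ contains at least $r/\delta$ points at mutual distances at least $\delta$. Apply (5.4) with $\theta$ chosen so that $\eta(\theta)<1$. The images of these points then have mutual distances at least $cD^2$, for some $c>0$. They all lie in a ball of radius $\eta(2)D$. Comparing volumes gives $r/\delta\le C'D^{-n}$, that is,
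$$D^n\le C''r^{K/2-1}=C''r^{nk}.$$
Finally, $|h(x)-h(x_0)|\le\eta(1)D$ whenever $|x-x_0|=r$. ∎

*Proof of Theorem* 5.1. For (i), take $d=n$. The inequality $\max_if_i(x)\ge c|x|$ gives the error bound, and Proposition 5.3 gives $|h(x)|=O(|x|^k)$.

For (ii), take $d=n-1$ and $k=2$. The assertions about the solution set, the error bound and the growth follow from the corresponding properties on $X$. The product of a chart given by Theorem 3.3 on $X$ with the identity of $E$ convexifies the system. If a quasisymmetric chart $h$ did so, Proposition 5.3 would give $|h(x)-h(x_0)|\le C|x-x_0|^2$ along a segment of the line $\tilde E$. Then $h$ would be constant on this segment, which is impossible. ∎

**COROLLARY 5.4.** *Consider all $C^2$ systems on $\mathbb R^n$ that satisfy* (ZN$_2$).

(i) *For every $n$, all of them are convexified by quasisymmetric charts.*

(ii) *All of them are convexified by bi-Lipschitz charts if and only if $n\le2$. The same holds for $C^1$ and for $C^{1,1}$ diffeomorphisms.*

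(iii) *All of them are convexified by $C^2$ diffeomorphisms if and only if $n=1$.*

*Proof.* For $n=1$, the sets $A_i$ are locally half-lines. The remaining cases follow from Theorems 3.3, 4.1 and 5.1 and Example 4.3. ∎

## 6. Application to error bounds.

Although the charts of Theorem 3.3 distort distances by a power, they preserve linear error bounds. The reason is that such a bound compares distances measured from the same point.

**PROPOSITION 6.1.** *Let $h$ be a quasisymmetric chart, and let $\emptyset\neq J\subset I$. The subsystem indexed by $J$ has a local error bound at $0$ if and only if there is $\kappa>0$ such that*

$$d\Big(x,\bigcap_{i\in J}C_i\Big)\le\kappa\max_{i\in J}d(x,C_i)\qquad\text{for all }x\text{ near }0.\tag{6.1}$$

*Proof.* Since $v_i\ne0$, the functions $[f_i]_+$ and $d(\cdot,A_i)$ are comparable near $0$. So the error bound is equivalent to the analogue of (6.1) for the sets $A_i$.

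Assume (6.1), and let $x$ be small. Choose an index $i$ attaining the maximum, a point $u\in\bigcap_{j\in J}C_j$ nearest to $x$, and a point $y\in A_i$ nearest to $h(x)$. Both points are near $0$, because all the sets contain $0$. Then $|x-u|\le\kappa|x-h^{-1}(y)|$, so
$$d\Big(h(x),\bigcap_{j\in J}A_j\Big)\le|h(x)-h(u)|\le\eta(\kappa)\,d(h(x),A_i).$$
The converse follows in the same way, using $h^{-1}$. ∎

Zheng and Ng showed that, for a $C^1$ system satisfying (ZN), a local error bound at $0$ is equivalent to

$$\hat N(S,z)=\mathbb R_+\operatorname{co}\{\nabla f_i(z):f_i(z)=0\}\qquad\text{for all }z\in\operatorname{bd}S\text{ near }0,\tag{6.2}$$

where $\hat N$ denotes the Fréchet normal cone. This follows from [12, Lemma 5.5 and Theorem 5.2], applied to $\max_if_i$. By Theorem 3.1, Li's criterion therefore holds in the following form.

**COROLLARY 6.2.** *Suppose that a quasisymmetric chart convexifies the $C^1$ system* (1.1). *Then the system has a local error bound at $0$ if and only if* (6.2) *holds.*

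In this corollary, neither the chart nor the convex sets need be smooth. By Theorem 5.1(i), for $n\ge3$ it covers systems whose constraint sets are not those of any convex-composite system with surjective inner derivative, even after a bi-Lipschitz change of variables.
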